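# Aspiration Testing and the Core

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study a satisficing procedure for $n$-player strategic games, *aspiration testing*, in which each player observes only her own payoffs. Average payoffs converge almost surely to a point of the approximate $\alpha$-core in three classes of games: generic games with a nonempty core, all three-player games with a nonempty core, and all totally balanced games. With four or more players, no completely uncoupled dynamic achieves this in every game with a nonempty core. A version of the procedure without parameters converges in every generic game to the exact core, or to the least core when the core is empty.

## 1 Introduction

A feasible payoff vector of a strategic game belongs to the *core* if no group of players can guarantee more to each of its members, whatever the others do. This is the $\alpha$-core of Aumann [3]. For the group of all players the requirement is Pareto efficiency, and for single players it is individual rationality. In an exchange economy it is Edgeworth's requirement that no group wishes to recontract.

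Arieli and Babichenko [2] proved that in generic two-player games a simple rule, average testing, brings average payoffs close to the efficient and individually rational ones. They also showed that the rule fails with three players. In their counterexample, pairs of players take turns holding a joint action that the third player cannot disturb.

With two players, the only coalitions are the singletons and the pair. So, up to the difference between pure and mixed security levels, their theorem is about the core, and their counterexample arises when intermediate coalitions first appear. This suggests a question: *Can players who see only their own payoffs, and who do not know that coalitions exist, learn their way into the core?*

We show that they can, in every generic game that has a core. With at most three players genericity is unnecessary. It is also unnecessary in totally balanced games, and we apply the result to exchange economies. With four or more players, on the other hand, some restriction on the game is needed for any rule that uses only own payoffs.

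In our procedure each player has a routine and an aspiration level. If the routine pays less than she aspires to, she replaces it and lowers her aspiration. If it pays clearly more, she raises her aspiration. This is aspiration adaptation in the sense of Sauermann and Selten [16], played on blocks of periods as in [2].

The added ingredient is an occasional *trial*. Every player tries a new block, keeps it while it beats her aspiration by a margin, and plays at random after its first failure. Random play eventually hits every possible response to those who remain. The survivors of a long trial are therefore a blocking coalition, although none of them knows it.

Efficient learning with many players has been studied before. The rule of Pradelski and Young [13] selects a welfare-maximizing pure equilibrium when there is a pure equilibrium. The rule of Marden, Young and Pao [10] selects a welfare-maximizing action profile, and Ramakrishnan and Ramaiyan [14] extend it to time sharing. These results assume the interdependence condition of Young [19]. They do not address coalitions, and a welfare maximum need not even be individually rational.

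Convergence to the core has its own literature. It includes the recontracting processes of Feldman [5] and Green [7] and the random paths of Roth and Vande Vate [15]. Closest to us are the aspiration dynamics of Nax and Pradelski [12] for assignment games, and of Nax [11] and Hamed and Shamma [8] for cooperative games with transferable utility. In these models the environment brings a coalition together and determines whether its demands are feasible. Here there is no such mechanism, utility is not transferable, and externalities are arbitrary. We know of no earlier completely uncoupled dynamic that reaches the core of general strategic games.

Two proof ideas are borrowed. Searching until a test is passed goes back to Foster and Young [6], among others. Enlarging the set of dissatisfied players before making a final joint move is an argument of Young [19] and of Yongacoglu, Arslan, Pavel and Yüksel [18].

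Section 2 defines the procedure and states the results. Section 3 outlines the proof, Section 4 collects remarks and applications, and Section 5 contains the formal proofs.

## 2 Formal Treatment

Let $G$ be a game with players $N=\{1,\dots,n\}$, finite action sets $A^i$, and payoff functions $U^i:A\to[0,1]$, where $A=\prod_iA^i$. Payoffs are extended linearly to distributions, and $F$ is the convex hull of $U(A)$. A coalition is a nonempty set $S\subseteq N$. We write $A^S$ and $A^{-S}$ for the action profiles of $S$ and of its complement. Inequalities between vectors, and the addition of a number to a vector, are understood coordinatewise.

**Definition 1.** For $\mu\in\Delta(A^S)$ and $i\in S$, let $g^i(\mu)=\min_{b\in A^{-S}}U^i(\mu,b)$ be the payoff that $\mu$ guarantees to $i$. The *excess* of $S$ at $x$, and the maximal excess, are
$$e(S,x)=\max_{\mu\in\Delta(A^S)}\min_{i\in S}\big(g^i(\mu)-x^i\big),\qquad e(x)=\max_Se(S,x).$$
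The *$\eta$-core* is $C_\eta=\{x\in F:e(x)\le\eta\}$, and the *core* is $C_0$.

The excess $e(S,x)$ depends only on $x^S$, and
$$x^S\ge y^S-\eta\quad\text{implies}\quad e(S,x)\le e(S,y)+\eta. \tag{1}$$
In particular $e$ is continuous, so the compact sets $C_\eta$ shrink to the core as $\eta\downarrow0$.

For a coalition $O$ put
$$\gamma(O)=\min_{\mu\in\Delta(A^O)}\ \max_{S\subseteq O}e\big(S,g(\mu)\big)\ \ge0 .$$
Thus $\gamma(O)=0$ exactly when $O$, left to itself, has a nonempty core. We call $G$ *totally balanced* if this holds for every $O$.

Note that $\gamma(N)=\min_Fe$. The *least core* $C_{\gamma(N)}$ is never empty, and it equals the core when the core is nonempty. By (1), its points are (weakly) Pareto efficient.

**Definition 2.** A coalition $O$ is *mute* if there is $b\in A^{-O}$ such that $U^i(\cdot,b)$ is constant on $A^O$ for every $i\notin O$. In particular $N$ is mute. Put
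$$h(G)=\max\{\gamma(O):O\text{ is mute}\}.$$
The game is *interdependent* if $N$ is its only mute coalition.

This is the interdependence condition of [19]. It holds whenever every player has at least two actions and no two of her payoffs are equal, so it is generic. We denote by $c(G)$ the least positive difference between two payoffs of the same player, with $c(G)=1$ if there is none.

We now define the procedure. It has a block length $k$, a step $\delta$ with $1/\delta\in\mathbb N$, and a margin $\varepsilon\ge\delta$. A *block* of player $i$ is an element of $\Sigma^i=(A^i)^k$. For $s\in\Sigma=\prod_i\Sigma^i$ let
$$u^i(s)=\frac1k\sum_{m=1}^kU^i(s_m).$$
We identify an action with the constant block that repeats it $k$ times.

Player $i$ holds a *routine* $s^i\in\Sigma^i$ and an *aspiration* $z^i\in Z=\{-\delta,0,\delta,\dots,1,1+\delta\}$. Time is divided into rounds $r=1,2,\dots$, each with three phases. All draws are independent and uniform.¹

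1. **Trial** ($r$ blocks). She draws a block $\tau^i$ and plays it repeatedly. She *drops out* the first time it pays at most $z^i+\varepsilon$. In each later block of the trial she draws an action and plays it $k$ times. If she never drops out, $\tau^i$ becomes her routine.

2. **Routine** ($r^2$ blocks). She plays her routine and receives $x^i=u^i(s)$.

3. **Revision.**
   - If $x^i<z^i$, she is *disappointed*. She draws a new routine, and a new aspiration from $\{z\in Z:z\le z^i\}$.
   - If $x^i\ge z^i+\delta$, she is *elated*. She keeps her routine and draws a new aspiration from $\{z\in Z:z\ge z^i\}$.
   - Otherwise she is *content* and changes nothing.

¹ Only full support matters, so large changes of aspiration may be made arbitrarily rare. See also Remark 2.

We call this procedure *aspiration testing* and write $AS(k,\delta,\varepsilon)$. It is *completely uncoupled*: a player's choices depend on the history only through her own actions and payoffs. Let $\bar x_t$ be the average payoff vector of the first $t$ periods. Our main theorem applies to every finite game.

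**Theorem 3.** *Suppose that*
$$\varepsilon\ge h(G)+2\delta,\qquad k>\frac{\ln(n|A|)}{2\delta^2},\qquad \delta\le\frac{c(G)}n .$$
*If all players use $AS(k,\delta,\varepsilon)$, then from every initial state, almost surely, the routines eventually stop changing and $\bar x_t$ converges to a point of $C_{\varepsilon+\delta}$. The third condition can be dropped if $\varepsilon\ge\gamma(O)+2\delta$ for every coalition $O$.*

**Corollary 4.** *Suppose that one of the following holds:*

*(a) $G$ is interdependent and has a nonempty core;*

*(b) $G$ has at most three players and a nonempty core;*

*(c) $G$ is totally balanced.*

*Then, for every small enough $\delta$ and every $k>\ln(n|A|)/(2\delta^2)$, the procedure $AS(k,\delta,2\delta)$ leads $\bar x_t$ almost surely to a point of $C_{3\delta}$. In cases (b) and (c) this holds for every $\delta$.*

Case (b) includes every two-player game. It also includes the three-player counterexample of [2], whose core contains the payoff $(4,4,0)$ in the scale used there.

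The next theorem shows that "three" cannot be replaced by "four". It also shows that, in the worst case, no rule improves on the bound $h(G)$.

**Theorem 5.** *Let $n\ge4$ and $\eta>0$. Fix any completely uncoupled rules for the $n$ players, possibly depending on $n$, on the action sets and on the player's index. There is an $n$-player game $G$ with a nonempty core and $h(G)\ge1/20$ in which*
$$\mathbb P\Big(\limsup_{t\to\infty}e(\bar x_t)\ge h(G)-\eta\Big)\ge1-\eta .$$

In interdependent games one can remove the approximation, the parameters, and the assumption that the core is nonempty. The price is a more elaborate rule, which uses aspiration testing as a subroutine.

**Theorem 6.** *There is a single completely uncoupled rule, which requires a player to know only her own action set, under which in every interdependent game $\bar x_t$ converges almost surely to a point of the least core. In particular the limit is Pareto efficient, and it lies in the core whenever the core is nonempty.*

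## 3 Informal Sketch of the Proof

The proof of Theorem 3 has two parts. First we identify the states that trials eventually leave alone. Then we show that such a state can be reached from any other. Throughout, $k$ satisfies the bound of the theorem, and a *state* is a pair $(s,z)\in\Sigma\times Z^N$.

### 3.1 The Trial

Players randomize independently, whereas the core allows a coalition to correlate its actions. Blocks close this gap, by the sampling argument of Althöfer [1].

**Lemma 7.** *Let $\mu\in\Delta(A^S)$, and let $W\subseteq\Sigma^{-S}$ have at most $|A|$ elements. There is $\tau^S\in\Sigma^S$ such that $u^i(\tau^S,w)\ge g^i(\mu)-\delta$ for all $i\in S$ and $w\in W$.*

*Proof.* Draw the $k$ entries of $\tau^S$ independently from $\mu$. For fixed $i$ and $w$, the number $u^i(\tau^S,w)$ is an average of $k$ independent variables in $[0,1]$, each with mean at least $g^i(\mu)$. By Hoeffding's inequality, the probability that some required inequality fails is at most $n|A|\exp(-2k\delta^2)<1$. $\square$

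**Definition 8.** A coalition $S$ *beats* $z$ if there is $\tau^S\in\Sigma^S$ with $u^i(\tau^S,b)>z^i+\varepsilon$ for all $i\in S$ and $b\in A^{-S}$. A state $(s,z)$ is *settled* if every player is content at it and no coalition beats $z$.

If the players still in a trial do not beat $z$, the dropouts soon hit on actions that eliminate one more of them. A long trial at a settled state therefore almost never has a survivor.

**Lemma 9.** *(a) If $S$ beats $z$, then $e(S,z)>\varepsilon$.*

*(b) If $(s,z)$ is settled, then $u(s)\in C_{\varepsilon+\delta}$.*

*(c) At a settled state, a trial of $r$ blocks has a survivor with probability at most $q_r=n(1-1/|A|)^{\lfloor r/n\rfloor}$. If it has none, the round leaves the state unchanged.*

### 3.2 The Convergence

Letting blocking coalitions have their way need not lead to the core. Consider three players, each of whom either names another player or says "all". Payoffs are as follows.

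| Outcome | Payoffs |
|---|---|
| 1 and 2 name each other | $(1,\ 2/3,\ 0)$ |
| 2 and 3 name each other | $(0,\ 1,\ 2/3)$ |
| 3 and 1 name each other | $(2/3,\ 0,\ 1)$ |
| everybody says "all" | $(5/6,\ 5/6,\ 5/6)$ |
| anything else | $(0,\ 0,\ 0)$ |

The fourth row is in the core. The first three rows block one another in a cycle, along which somebody always has more than $5/6$.

Overconfidence provides the way out. An elated player may raise her aspiration so far that nothing satisfies her, and then she is free to try anything. Call a player *restless* if $z^i=1+\delta$.

Put $p=|\Sigma|^{-2}|Z|^{-n}|A|^{-n}$. A *move* is a transition between states that has probability at least $p$ in every round whose trial lasts at least $n$ blocks.

**Lemma 10.** *(a) Every outcome that the revision phase permits at $(s,z)$ can be reached from $(s,z)$ in one move.*

*(b) If some coalition containing $i$ beats $z$, there is a move from $(s,z)$ to a state $(s',z)$ at which $i$ is elated.*

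Restless players can recruit others in two ways. They can change another player's payoff, or they can help her survive a trial. We let them recruit until neither is possible.

**Definition 11.** Let $O$ be the set of restless players at $(s,z)$, and let $T=N\setminus O$. Let $\underline z$ equal $z$ on $T$ and $-\delta$ on $O$. The state is *closed* if

(i) for every $\sigma^O\in\Sigma^O$, every member of $T$ is content at $((\sigma^O,s^T),z)$, and

(ii) no coalition that meets $T$ beats $\underline z$.

**Proposition 12.** *From every state, a closed state can be reached in at most $3n$ moves.*

A closed state with $O=\emptyset$ is settled. Otherwise the members of $T$ barely notice what $O$ does, and they will not join $O$ in blocking. It remains for $O$ to settle its own affairs.

**Lemma 13.** *Let $(s,z)$ be closed, with $O\ne\emptyset$.*

*(a) If $\delta\le c(G)/n$, then $O$ is mute.*

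*(b) If $\varepsilon\ge\gamma(O)+2\delta$, then one move leads to a settled state.*

Settled states are thus visited infinitely often, and by Lemma 9 they are left only finitely often.

## 4 Remarks

1. **The whole core is reached.** Suppose that all players start restless and that $|A|\ge2$. Let $x\in C_{\varepsilon-2\delta}$. The two-sided form of Hoeffding's inequality gives $s$ with $\|u(s)-x\|_\infty\le\delta$. With aspirations rounded down from $u(s)$ the state is settled, by (1) and Lemma 9(a). It is entered with positive probability in the first round, and since $\sum_r q_r<\infty$ it is kept forever with positive probability. Hence, in the setting of Corollary 4, the set of possible limits converges to the core as $\delta\to0$.

2. **Small steps.** In generic games large changes of aspiration are not needed at all. In the *unit-step* procedure, a disappointed player draws a new routine and lowers her aspiration by $\delta$ with probability $1/2$. An elated player raises hers by $\delta$ with probability $1/2$. Otherwise aspirations stay fixed.

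   **Proposition 14.** *Suppose that every player has at least two actions and that every $U^i$ is injective. If $\varepsilon\ge\gamma(N)+2\delta$, $\delta\le c(G)/4$ and $k>\max\{2|A|,\ln(n|A|)/(2\delta^2)\}$, then the conclusion of Theorem 3 holds for the unit-step procedure.*

3. **Markets.** Consider a game with compact convex strategy sets $X^i$ in Euclidean spaces and continuous concave payoffs $U^i:\prod_jX^j\to[0,1]$. An exchange economy with continuous, concave, increasing utilities is such a game. Each trader chooses how to divide her endowment among the traders, and the core of the game is the core of the economy.

   Let the players use finite grids $A^i\subset X^i$, so fine that rounding any players' strategies to the grid changes each payoff by at most $\eta$.

   **Corollary 15.** *Under $AS(k,\delta,2\eta+2\delta)$, with $k$ as in Theorem 3, $\bar x_t$ converges almost surely. No coalition of the continuous game can guarantee all its members more than their limit payoffs plus $3\eta+3\delta$.*

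   *Proof.* Scarf [17] proved the following. In a game with compact convex strategy sets in Euclidean spaces and continuous quasi-concave payoffs, there is a profile such that no coalition has a joint strategy guaranteeing all its members strictly more.

   For $i\in S$ put $w^i(\xi^S)=\min_{\xi^{-S}}U^i(\xi^S,\xi^{-S})$, which is continuous and concave. Apply Scarf's theorem to the players of a coalition $O$ with payoffs $w^i(\xi^O)$, and round the resulting profile $\xi_*^O$ to $a^O$. Then $g^i(a^O)\ge w^i(\xi_*^O)-\eta$. If $S\subseteq O$ and $\mu\in\Delta(A^S)$ has mean $\xi^S$, concavity gives $g^i(\mu)\le w^i(\xi^S)+\eta$. Some $i\in S$ has $w^i(\xi^S)\le w^i(\xi_*^O)$, so $\gamma(O)\le2\eta$.

   By Theorem 3 the limit lies in $C_{2\eta+3\delta}$. Rounding a coalition's strategy lowers its guarantee by at most $\eta$, which gives the claim. $\square$

4. **Noisy payoffs.** The procedure never tests two payoffs for equality, so it tolerates noise. Suppose that realized payoffs lie in $[0,1]$ and are drawn afresh each period with means $U^i(a)$. In round $r$ let every block be played $r$ times in succession, and use its sample mean.

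   For fixed parameters and almost every game, no $u^i(s)$ equals one of the finitely many thresholds. By Hoeffding's inequality, the probability of a wrong comparison in round $r$ is then summable. So every move eventually has probability at least $p/2$, and settled states are left with summable probability. The proof of Theorem 3 uses nothing else.

5. **Limitations.** As in [2], the players share a clock. The waiting time supplied by our proof is exponential in $nk$. We prove exact convergence only for interdependent games. In generic games payoffs can also be used to encode messages (see [4]), so part of the content of Theorem 3 is that plain satisficing is enough.

## 5 The Formal Proof

### 5.1 Proof of Convergence

We start with an observation about trials.

$(\ast)$ *Suppose that the set $R$ of players who have not yet dropped out is nonempty and does not beat $z$. Then, given the past, the next block eliminates a member of $R$ with probability at least $1/|A|$.*

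Indeed, there are $b\in A^{-R}$ and $i\in R$ with $u^i(\tau^R,b)\le z^i+\varepsilon$, and the dropouts draw $b$ with probability $1/|A^{-R}|$.

**Proof of Lemma 9.** (a) Take $\mu$ to be the empirical distribution of the entries of $\tau^S$.

(b) If $e(S,z)>\varepsilon+\delta$, then Lemma 7 with $W=A^{-S}$ shows that $S$ beats $z$. So $e(z)\le\varepsilon+\delta$. Since $u(s)\ge z$, (1) gives $e(u(s))\le\varepsilon+\delta$.

(c) Take $n$ disjoint segments of the trial, each of $\lfloor r/n\rfloor$ blocks. If somebody survives, then in one of these segments some player is still in and nobody drops out. By $(\ast)$ this has probability at most $q_r$. If nobody survives, the routines are unchanged and everybody is content. $\square$

**Proof of Lemma 10.** (a) With probability $|\Sigma|^{-1}$ the trial blocks are $\tau=s$, and then the trial changes no routine. Each permitted outcome of the revision has probability at least $|\Sigma|^{-1}|Z|^{-n}$.

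(b) Let $S$ be maximal under inclusion among the coalitions that contain $i$ and beat $z$, and let $\tau^S$ be as in Definition 8. Every cyclic shift of $\tau^S$ has the same payoffs against constant blocks. Averaged over the $k$ shifts, the payoff of $i$ against $s^{-S}$ is
$$\frac1k\sum_{m=1}^ku^i\big(\tau^S,s^{-S}_m\big)>z^i+\varepsilon .$$
Replacing $\tau^S$ by a suitable shift, we may assume that $s'=(\tau^S,s^{-S})$ satisfies $u^i(s')>z^i+\varepsilon\ge z^i+\delta$.

With probability at least $|\Sigma|^{-1}$, the coalition $S$ draws $\tau^S$ and all other players draw constant trial blocks. The others then play constant blocks throughout the trial, so no member of $S$ drops out. By maximality, no proper superset of $S$ beats $z$. By $(\ast)$, with probability at least $|A|^{-n}$ all the others drop out within $n$ blocks.

The routine profile is then $s'$. With probability at least $|\Sigma|^{-1}|Z|^{-n}$ the revision changes nothing. The product of the three bounds is $p$. $\square$

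The revision always permits a player to keep both her routine and her aspiration. Whenever we apply Lemma 10(a), whatever we do not mention stays unchanged.

**Proof of Proposition 12.** It suffices to show that, from a state that is not closed, at most three moves strictly enlarge the set of restless players. This can happen at most $n$ times, and a state with $O=N$ is closed.

Suppose that (i) fails, for some $\sigma^O$ and $i\in T$. Restless players are disappointed at every routine profile, so in one move they can switch to $\sigma^O$ and remain restless. Now $i$ is not content. If she is elated, one move raises her aspiration to $1+\delta$. If she is disappointed, one move lowers it to $-\delta$. At that level she is elated, because payoffs are nonnegative, and another move raises it to $1+\delta$.

Suppose that (ii) fails, so that a coalition containing some $i\in T$ beats $\underline z$. One move lowers the aspirations of $O$ to $-\delta$ and leads to $(s,\underline z)$. By Lemma 10(b), a second move leads to a state $(s',\underline z)$ at which $i$ is elated. The members of $O$ are elated as well. A third move makes all of $O\cup\{i\}$ restless. $\square$

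**Proof of Lemma 13.** (a) Suppose that $O$ is not mute. Then for each $m\le k$ there is $i\in T$ such that $U^i(\cdot,s^T_m)$ is not constant on $A^O$, and hence varies by at least $c(G)$. One player $i$ has this property for at least $k/n$ values of $m$.

Compare the block of $O$ that is best for $i$ in every period with the block that is worst for her in every period. Her payoffs differ by at least $c(G)/n\ge\delta$. But by (i) both payoffs lie in $[z^i,z^i+\delta)$, a contradiction.

(b) Let $\mu\in\Delta(A^O)$ attain $\gamma(O)$. By Lemma 7 with $W=\{s^T\}$, there is $\sigma^O$ such that $s'=(\sigma^O,s^T)$ satisfies $u^i(s')\ge g^i(\mu)-\delta$ for all $i\in O$.

For $i\in O$ let $y^i$ be $u^i(s')$ rounded down to a multiple of $\delta$. For $i\in T$ let $y^i=z^i$. A restless player may draw any routine and any aspiration, so one move leads to $(s',y)$.

At $(s',y)$ the members of $O$ are content by construction, and the members of $T$ are content by (i). No coalition meeting $T$ beats $y$, by (ii) and because $y\ge\underline z$. For $S\subseteq O$ we have $y^i\ge g^i(\mu)-2\delta$ on $S$, so (1) gives
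$$e(S,y)\le e(S,g(\mu))+2\delta\le\gamma(O)+2\delta\le\varepsilon .$$
By Lemma 9(a), $S$ does not beat $y$. Hence $(s',y)$ is settled. $\square$

**Proof of Theorem 3.** Put $L=3n+1$. By Proposition 12 and Lemma 13, under either set of hypotheses, at most $L$ moves lead from any state to a settled state. So from any round $r\ge n$ and after any history, a settled state is reached within $L$ rounds with probability at least $p^L$. Almost surely, therefore, infinitely many rounds start at a settled state.

Since $\sum_rq_r<\infty$, Lemma 9(c) and the Borel–Cantelli lemma show that almost surely only finitely many of these rounds change the state. The state is thus eventually equal to a fixed settled state $(s,z)$. Trial periods have density zero, so $\bar x_t\to u(s)$. By Lemma 9(b), $u(s)\in C_{\varepsilon+\delta}$. $\square$

**Proof of Corollary 4.** In case (a), $h(G)=\gamma(N)=0$. In case (c), every $\gamma(O)$ vanishes by definition. For case (b) it suffices to show that $\gamma(O)=0$ when $|O|\le2$.

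For $O=\{i\}$, take a mixed maxmin strategy of $i$, and let $v^i$ be her maxmin value. For $O=\{i,j\}$, the product of the two maxmin strategies guarantees at least $(v^i,v^j)$. Among all $\mu\in\Delta(A^O)$ with this property, choose one that maximizes $g^i(\mu)+g^j(\mu)$. Neither the singletons nor the pair has positive excess at $g(\mu)$. $\square$

**Proof of Proposition 14.** Lemmas 9 and 10 hold for the unit-step procedure, with the same proofs. There are finitely many states, so it suffices to show that a settled state can be reached from any given state.

Among the states reachable by moves, choose $(s,z)$ with $\sum_iz^i$ maximal. Then nobody is elated at any reachable state of the form $(s',z)$. By Lemma 10(b), no coalition beats $z$. If nobody is disappointed at $(s,z)$, it is settled.

Otherwise let $j$ be disappointed, and let $a,a'$ be two of her actions. We can form at least $(k-|A|)/2\ge k/4$ disjoint pairs of periods such that $s^{-j}$ is the same in both periods of a pair. Let $\sigma^j$ play $a$ once and $a'$ once in each pair.

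Fix any player $i$. In each pair, replace whichever of $a,a'$ is worse for $i$ by the other. This raises $u^i$ by at least $c(G)/4\ge\delta$. Player $j$ can move to the modified block, so $i$ is not elated there. Hence $u^i(\sigma^j,s^{-j})<z^i$.

Thus, when $j$ moves to $\sigma^j$, everybody is disappointed. Take $x$ in the least core. By Lemma 7, the players can next move to a profile $s^*$ with $u(s^*)\ge x-\delta$. They can keep $s^*$ while their aspirations move step by step until all are content. The aspirations are then at least $x-2\delta$, so the state is settled by (1) and Lemma 9(a). $\square$

### 5.2 Proof of Theorem 5

Let $H$ be the game of Section 3.2 without the action "all". Write $\gamma_H$ for the minimum of $e$ over its feasible set. We claim that $\gamma_H\ge1/9$.

Every feasible $x$ satisfies
$$x^1+x^2+x^3\le5/3\qquad\text{and}\qquad3x^1+x^3\le3 .$$
Suppose that $e(x)<1/9$. The pair $\{i,i+1\}$, with indices modulo 3, guarantees $(1,2/3)$. So for each $i$, either $x^i>8/9$ or $x^{i+1}>5/9$. The coordinates cannot all exceed $5/9$, so by symmetry we may assume that $x^1>8/9$. Taking $i=2$ gives $x^2>8/9$ or $x^3>5/9$. These contradict the first and the second inequality, respectively.

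Add $n-4$ players, each with two actions and zero payoffs, who affect nobody. Then perturb the payoffs within $[0,1]$ by at most $1/200$, so that each player's payoffs are all distinct. This changes $\gamma_H$ by at most $1/100$. We obtain an interdependent game with $n-1$ players, still called $H$, with payoff functions $H^i$ and $\gamma_H\ge1/10$.

Let $M\ge\max\{2,\eta^{-2}\}$ be an integer. For $\theta\in\{1,\dots,M\}$ define $G_\theta$ by adding a player $n$ with actions $\{1,\dots,M\}$ and putting
$$U^n\equiv0,\qquad U^i(a)=\tfrac12H^i(a^{-n})+\tfrac12\mathbf 1\{a^n=\theta\}\quad(i<n).$$

A coalition without player $n$ guarantees exactly half of what it guarantees in $H$, hence at most $1/2$ to each member. A coalition that contains $n$ cannot improve her payoff. So every profile with $a^n=\theta$ gives a core payoff. The mute coalitions are $N$ and $N\setminus\{n\}$, and therefore $h(G_\theta)=\gamma_H/2\ge1/20$.

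Player $n$ always observes the payoff $0$, so her sequence of actions has the same law in every $G_\theta$. Let $\varphi_\theta(t)$ be the frequency of $\theta$ among her first $t$ actions. Since $\sum_\theta\liminf_t\varphi_\theta(t)\le1$, some $\theta$ has $\mathbb E[\liminf_t\varphi_\theta(t)]\le1/M$. By Markov's inequality, $\liminf_t\varphi_\theta(t)\le\eta$ with probability at least $1-\eta$.

In $G_\theta$ the average payoff of the first $n-1$ players is $\frac12y_t+\frac12\varphi_\theta(t)$, where $y_t$ is feasible in $H$. Hence
$$e(\bar x_t)\ge\tfrac12\gamma_H-\tfrac12\varphi_\theta(t)=h(G_\theta)-\tfrac12\varphi_\theta(t),$$
and the theorem follows. $\square$

### 5.3 Proof of Theorem 6

Write $\gamma=\gamma(N)$. The least core need not be convex, so an average of better and better approximations need not approach it. We must keep successive approximations close together. For this we use an error bound of the type introduced by Hoffman [9].

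**Lemma 16.** *There is $K=K(G)$ such that every $x\in F$ lies within $\|\cdot\|_\infty$-distance $K(e(x)-\gamma)$ of the least core.*

*Proof.* Each $e(S,x)$ is the value of a linear program whose right-hand side is affine in $x$. By duality it is the minimum of finitely many affine functions. So $F$ is a finite union of polytopes on each of which $e$ is affine. Let $\beta$ be the least positive value of $e-\gamma$ at a vertex of one of them, with $\beta=1$ if there is none.

Write $x$ as a convex combination of the vertices of its polytope. The total weight $\lambda$ of the vertices with $e>\gamma$ is at most $(e(x)-\gamma)/\beta$. If $\lambda<1$, deleting these vertices and renormalizing gives a point of the least core within distance $\lambda$ of $x$. If $\lambda=1$, every point of the least core is within distance $\lambda$. Take $K=1/\beta$. $\square$

**The rule.** Play proceeds in stages $j=1,2,\dots$. In stage $j$ put $\delta=2^{-j}$, $k=8^j$ and $D=2^{9^j}$.

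A *run* with margin $\varepsilon$ consists of $2D$ rounds of aspiration testing, from an arbitrary initial state. Each round has a trial of $D$ blocks and one routine block. A player *accepts* the run if she was content in each of its last $D$ rounds.

A run *with floors* $f^i$ differs in one respect. A player who would be content, but whose payoff is below $f^i$, does not count as content. She keeps her routine and draws a new aspiration from all of $Z$. Settled and closed states are defined with this narrower meaning of "content".

In stage $j$, player $i$ does the following.

1. She performs one run without floors for each margin $\delta,2\delta,\dots,1+2\delta$. Let $m$ be the least margin whose run she accepted, or $1+2\delta$ if she accepted none.

2. She performs one run with margin $m+3\delta$ and floor $f^i=x^i_{j-1}-j\delta$, where $x^i_0=0$.

3. If she accepted this last run, she takes her final routine from it. Otherwise she takes her final routine from the run of step 1 with margin $m$. She plays this routine for $jE_{j+1}$ blocks, and $x^i_j$ is her payoff from it.

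Here $E_j$ is the number of periods in steps 1 and 2 of stage $j$. It does not depend on the game.

**The players agree on which runs to accept.** Let $G$ be interdependent, and let $j$ be so large that $\delta\le c(G)/n$, $k>\ln(n|A|)/(2\delta^2)$ and $D\ge n$. Consider a run in which all players use the same margin.

Lemmas 9, 10 and 13(a) hold with floors, with the same proofs. So does Proposition 12, because a player who fails to be content only on account of her floor can become restless in one move. Since $N$ is the only mute coalition, at most $3n$ moves lead from any state either to a settled state or to a state where everybody is restless. From the latter, every state is one move away.

There are two cases.

- *A settled state exists.* Then one can be reached from anywhere in at most $L=3n+1$ moves. Except with probability
$$\pi_j=(1-p^L)^{\lfloor D/L\rfloor}+2Dq_D,$$
the run settles in its first half and no later trial has a survivor. Everybody then accepts, and the final state is settled.

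- *No settled state exists.* Then in any $L$ consecutive rounds, with probability at least $p^L$, some round starts with everybody restless. Except with probability $\pi_j$, this happens in the second half of the run, and nobody accepts.

These bounds hold conditionally on the past. Stage $j$ has $2^j+3$ runs, and $\ln(1/p)=O(8^j)$, so $\sum_j(2^j+3)\pi_j<\infty$. If the runs of step 1 behave as described, all players have the same $m$, so the bound also applies to step 2. By the Borel–Cantelli lemma, almost surely all runs behave as described from some stage on. We consider only such stages.

**The payoffs $x_j$ converge.** By Lemma 13(b) with $O=N$, a settled state without floors exists for every margin that is at least $\gamma+2\delta$. Hence $m<\gamma+3\delta$. By Lemma 9(b), $\gamma\le m+\delta$. In step 3 all players take their routines from the same settled state, whose margin is at most $m+3\delta$. Therefore
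$$m+3\delta\ge\gamma+2\delta\qquad\text{and}\qquad e(x_j)\le\gamma+7\cdot2^{-j}. \tag{2}$$

Apply (2) at stage $j-1$, together with Lemma 16. This gives a point $y$ of the least core with $\|y-x_{j-1}\|_\infty\le14K\delta$, where $\delta=2^{-j}$. By Lemma 7 there is $s\in\Sigma$ with
$$u(s)\ge y-\delta\ge x_{j-1}-(14K+1)\delta .$$
For $j\ge14K+1$, this profile respects all the floors.

Let $z$ be $u(s)$ rounded down to multiples of $\delta$. By (1) and (2), $e(z)\le\gamma+2\delta\le m+3\delta$. So $(s,z)$ is a settled state for the run of step 2, and that run is accepted. It follows that
$$x_j\ge x_{j-1}-j2^{-j}\qquad\text{for all large }j.$$
Each coordinate of $x_j$ is bounded and has summable decreases, so $x_j$ converges to some $x\in F$. By (2), $e(x)=\gamma$.

Finally, $E_{j+1}\ge2E_j$. So at any time in stage $j+1$, steps 1 and 2 have taken up at most a fraction $2/j$ of all periods. An unfinished block accounts for at most a fraction $1/j$. Hence $\bar x_t\to x$. $\square$

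## References

[1] Althöfer, I. (1994) "On Sparse Approximations to Randomized Strategies and Convex Combinations." *Linear Algebra and its Applications* 199, 339–355.

[2] Arieli, I. and Babichenko, Y. (2011) "Average Testing and the Efficient Boundary." Working paper. Published as "Average Testing and Pareto Efficiency," *Journal of Economic Theory* 147 (2012), 2376–2398.

[3] Aumann, R.J. (1961) "The Core of a Cooperative Game without Side Payments." *Transactions of the American Mathematical Society* 98, 539–552.

[4] Babichenko, Y. (2012) "Completely Uncoupled Dynamics and Nash Equilibria." *Games and Economic Behavior* 76, 1–14.

[5] Feldman, A.M. (1974) "Recontracting Stability." *Econometrica* 42, 35–44.

[6] Foster, D.P. and Young, H.P. (2006) "Regret Testing: Learning to Play Nash Equilibrium without Knowing You Have an Opponent." *Theoretical Economics* 1, 341–367.

[7] Green, J.R. (1974) "The Stability of Edgeworth's Recontracting Process." *Econometrica* 42, 21–34.

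[8] Hamed, A. and Shamma, J.S. (2023) "Distributed Learning Dynamics for Coalitional Games." arXiv:2309.06705.

[9] Hoffman, A.J. (1952) "On Approximate Solutions of Systems of Linear Inequalities." *Journal of Research of the National Bureau of Standards* 49, 263–265.

[10] Marden, J.R., Young, H.P. and Pao, L.Y. (2014) "Achieving Pareto Optimality through Distributed Learning." *SIAM Journal on Control and Optimization* 52, 2753–2770.

[11] Nax, H.H. (2019) "Uncoupled Aspiration Adaptation Dynamics into the Core." *German Economic Review* 20, 243–256.

[12] Nax, H.H. and Pradelski, B.S.R. (2015) "Evolutionary Dynamics and Equitable Core Selection in Assignment Games." *International Journal of Game Theory* 44, 903–932.

[13] Pradelski, B.S.R. and Young, H.P. (2012) "Learning Efficient Nash Equilibria in Distributed Systems." *Games and Economic Behavior* 75, 882–897.

[14] Ramakrishnan, S. and Ramaiyan, V. (2018) "Completely Uncoupled Algorithms for Network Utility Maximization." arXiv:1809.05716.

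[15] Roth, A.E. and Vande Vate, J.H. (1990) "Random Paths to Stability in Two-Sided Matching." *Econometrica* 58, 1475–1480.

[16] Sauermann, H. and Selten, R. (1962) "Anspruchsanpassungstheorie der Unternehmung." *Zeitschrift für die gesamte Staatswissenschaft* 118, 577–597.

[17] Scarf, H.E. (1971) "On the Existence of a Cooperative Solution for a General Class of N-Person Games." *Journal of Economic Theory* 3, 169–181.

[18] Yongacoglu, B., Arslan, G., Pavel, L. and Yüksel, S. (2024) "Paths to Equilibrium in Games." arXiv:2403.18079.

[19] Young, H.P. (2009) "Learning by Trial and Error." *Games and Economic Behavior* 65, 626–643.
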